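# On the Discrete Interference Channel with Very Weak Interference: The Exact Worst-Case Loss of Treating Interference as Noise

Claude

*Autonomous unpublished manuscript*

*Abstract:* **A two-user Interference Channel (IC) has very weak interference if each direct link is less noisy than the cross link from the same transmitter, even when the unintended receiver knows its own transmitter's input. In this regime the Han-Kobayashi (HK) sum-rate is known to equal the rate of Treating Interference as Noise (TIN), and it has been asked whether this rate is the sum-rate capacity. We show that in general it is not, and we determine the worst case exactly. Over all finite-alphabet ICs with very weak interference, the supremum of the ratio of the sum-rate capacity to the TIN sum-rate is 3/2. More generally, if the two less-noisy inequalities hold with factors $\eta_1,\eta_2\in[0,1]$, the supremum is $1+\eta_1\eta_2/(1+\min\{\eta_1,\eta_2\})$. Thus, when the alphabet sizes are unrestricted, no positive factors are small enough to guarantee that TIN is optimal. The supremum is unchanged if TIN is replaced by the $k$-letter HK scheme, for any fixed $k$. We also give a very weak IC with binary inputs and outputs on which the HK sum-rate is strictly below capacity.**

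## I. INTRODUCTION

When should the receivers of an Interference Channel (IC) simply ignore the interference? For the Gaussian channel, Treating Interference as Noise (TIN) achieves the sum-rate capacity in the noisy interference regime [2, 3, 4]. For discrete channels one would like a criterion that only compares each cross link with a direct link, as the strong interference condition of Costa and El Gamal [5] does at the opposite extreme.

Farsani [1] introduced a natural candidate, the *very weak interference* regime, which is defined by two less-noisy inequalities. He proved that in this regime the Han-Kobayashi (HK) scheme [6, 7] has the same sum-rate as TIN. His converse, however, requires a genie satisfying further conditions. Liu, Nair and Xia [8] studied the same regime and obtained the sum-rate capacity for part of a binary subclass. Nair, Xia and Yazdanpanah [9] later showed that the HK region is suboptimal for a *weighted* sum-rate. On their channels TIN still achieves the ordinary sum-rate capacity. They report that the earlier search for a very weak IC on which two-letter coding beats the HK sum-rate had been unsuccessful [9, footnote 1].

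On the positive side, TIN is sum-rate optimal under one-sided weak interference [10]. Qu, Fan, Chen, Wang and Dong [11] recently proved that it is also optimal near every interference-free channel whose links are strictly positive and have full row rank. Their neighborhood depends on that channel and on its alphabets. The recent counterexample of Wydaeghe [12] concerns a different matter, namely the restriction of the HK scheme to Gaussian inputs. To our knowledge, it has remained open whether very weak interference implies the optimality of TIN.

In this paper we answer the question in the negative and find the exact worst-case loss. Let the two less-noisy inequalities hold with factors $\eta_1,\eta_2\in[0,1]$, so that $\eta_1=\eta_2=1$ is the regime of [1, 8]. We first derive a single-letter outer bound which shows that the sum-rate capacity is at most

$$\rho(\eta_1,\eta_2)\triangleq 1+\frac{\eta_1\eta_2}{1+\min\{\eta_1,\eta_2\}}\tag{1}$$

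times the TIN sum-rate. We then construct channels, with growing finite alphabets, that approach this factor for every $(\eta_1,\eta_2)$. In particular, under very weak interference the TIN and HK schemes always achieve two thirds of the sum-rate capacity, and no larger fraction can be guaranteed. The same holds for each fixed multi-letter extension of the HK scheme. Lastly, we give a binary counterexample that can be verified by hand.

Section II contains the model and the known facts that we use. The results are stated and proved in Section III.

## II. CHANNEL MODEL

All alphabets are finite, there are no input costs, and information is measured in nats.

*The Two-User IC:* Transmitter $i$ sends an independent message to receiver $i$, $i=1,2$, over a memoryless channel $\mathbb P(y_1,y_2|x_1,x_2)$. Only the two marginal channels matter. By Fano's inequality and random coding [13], the sum-rate capacity is

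$$C_{\rm sum}=\sup_n\ \max_{P_{X_1^n}P_{X_2^n}}\ \frac1n\big(I(X_1^n;Y_1^n)+I(X_2^n;Y_2^n)\big).\tag{2}$$

The TIN sum-rate $R_{\rm TIN}$ is the maximum in (2) for $n=1$. Let $R_{\rm HK}^{(k)}$ be $1/k$ times the largest sum-rate in the HK region of the $k$-fold product channel. Then

$$R_{\rm TIN}\le R_{\rm HK}^{(k)}\le C_{\rm sum}.\tag{3}$$

***Definition:*** *Let $\eta_1,\eta_2\in[0,1]$. An IC belongs to the class $\mathcal V(\eta_1,\eta_2)$ if*

$$I(W_1;Y_2|X_2)\le\eta_1 I(W_1;Y_1),\qquad I(W_2;Y_1|X_1)\le\eta_2 I(W_2;Y_2)\tag{4}$$

*for all distributions $P_{W_1X_1}P_{W_2X_2}$.*

The class $\mathcal V(1,1)$ is the very weak interference regime [1, Eq. (19)], and it contains all the other classes.

We need only one constraint of the HK region [7]. Each of its rate pairs satisfies

$$R_1+R_2\le I(X_1,W_2;Y_1|W_1,Q)+I(X_2,W_1;Y_2|W_2,Q)\tag{5}$$

for some $P_QP_{W_1X_1|Q}P_{W_2X_2|Q}$. For each value of $Q$, the right side equals

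$$I(X_1;Y_1)+I(X_2;Y_2)+\big[I(W_1;Y_2|X_2)-I(W_1;Y_1)\big]+\big[I(W_2;Y_1|X_1)-I(W_2;Y_2)\big].\tag{6}$$

Under (4) this is at most $R_{\rm TIN}$. Hence $R_{\rm HK}^{(1)}=R_{\rm TIN}$, which is [1, Corollary 1].

## III. MAIN RESULTS

### III.A) An Outer Bound for the Very Weak Interference Regime

For a random vector $V^n$, write $\Delta(V^n)=\sum_tH(V_t)-H(V^n)$. We begin with a form of the standard tensorization of the less-noisy order; see [14] for the comparison with erasure channels.

***Lemma 1)*** *Let $\eta\in[0,1]$. For $t=1,\dots,n$, let $X_t\to V_t$ and $X_t\to Z_t$ be channels such that $I(U;V_t)\le\eta I(U;Z_t)$ for all $P_{UX_t}$. If the channels act independently on an arbitrarily distributed input $X^n$, then $\Delta(V^n)\le\eta\,\Delta(Z^n)$.*

*Proof of Lemma 1)* Let $\tilde Z_t$ equal $Z_t$ with probability $\eta$ and an erasure otherwise, independently for each $t$. Put $U_t=(V^{t-1},\tilde Z_{t+1}^n)$. The Csiszár-Körner identity, in the form of [1, Lemma 1], states that

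$$H(V^n)-H(\tilde Z^n)=\sum_t\big(H(V_t|U_t)-H(\tilde Z_t|U_t)\big).$$

Since $U_t\to X_t\to(V_t,Z_t)$ is a Markov chain, it follows that

$$\Delta(V^n)-\Delta(\tilde Z^n)=\sum_t\big(I(U_t;V_t)-\eta I(U_t;Z_t)\big)\le0.$$

Moreover,

$$\Delta(\tilde Z^n)=\sum_tI(\tilde Z_t;\tilde Z^{t-1})\le\eta\sum_tI(Z_t;Z^{t-1})=\eta\,\Delta(Z^n).\qquad ∎$$

**Theorem 1)** *Every IC in $\mathcal V(\eta_1,\eta_2)$ satisfies*

$$C_{\rm sum}\le\max_{P_{X_1}P_{X_2}}\left(I(X_1;Y_1)+I(X_2;Y_2)+\frac{\eta_1I(X_1;X_2|Y_1)+\eta_2I(X_1;X_2|Y_2)}{1+\min\{\eta_1,\eta_2\}}\right).\tag{7}$$

*Consequently, $C_{\rm sum}\le\rho(\eta_1,\eta_2)\,R_{\rm TIN}$.*

*Proof of Theorem 1)* Let $X_1^n$ and $X_2^n$ be independent, and define

$$D_i=\Delta(Y_i^n),\qquad L_i=\sum_tH(Y_{i,t}|X_{i,t})-H(Y_i^n|X_i^n).$$

These quantities are nonnegative, and

$$\sum_{i=1}^2I(X_i^n;Y_i^n)=\sum_t\sum_{i=1}^2I(X_{i,t};Y_{i,t})+L_1+L_2-D_1-D_2.\tag{8}$$

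Take $X_1$ to be a constant $x_1$ in the second condition of (4). This shows that, for each $x_1$, the channels $X_2\to Y_1$ and $X_2\to Y_2$ satisfy the hypothesis of Lemma 1 with $\eta=\eta_2$. Apply the lemma given $X_1^n=x_1^n$ and average. By the independence of the inputs, $H(Y_{i,t}|X_1^n)=H(Y_{i,t}|X_{1,t})$, so

$$\begin{aligned}L_1&\le\eta_2\Big(\sum_tH(Y_{2,t}|X_{1,t})-H(Y_2^n|X_1^n)\Big)\\&=\eta_2\Big(D_2+I(X_1^n;Y_2^n)-\sum_tI(X_{1,t};Y_{2,t})\Big).\end{aligned}$$

Independence and memorylessness also give

$$I(X_1^n;Y_2^n)\le I(X_1^n;Y_2^n|X_2^n)=\sum_tI(X_{1,t};Y_{2,t}|X_{2,t})-L_2.$$

For independent inputs, $I(X_1;Y_2|X_2)-I(X_1;Y_2)=I(X_1;X_2|Y_2)$. Therefore

$$L_1+\eta_2L_2-\eta_2D_2\le\eta_2\sum_tI(X_{1,t};X_{2,t}|Y_{2,t}).\tag{9}$$

Add to (9) the same inequality with the users exchanged. The left side of the sum is

$$(1+\eta_1)L_1+(1+\eta_2)L_2-\eta_1D_1-\eta_2D_2\ \ge\ (1+\min\{\eta_1,\eta_2\})(L_1+L_2-D_1-D_2).$$

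With (8) and (2), this proves (7). Finally, the choice $W_1=X_1$ in (4) gives

$$I(X_1;X_2|Y_2)\le I(X_1;Y_2|X_2)\le\eta_1I(X_1;Y_1).$$

Likewise $I(X_1;X_2|Y_1)\le\eta_2I(X_2;Y_2)$. Substituting both bounds in (7) proves the last assertion. ∎

### III.B) A Family of Channels with Very Weak Interference

In the channels below, receiver 1 is disturbed only through a fixed function $h(X_1,X_2)$ of *both* inputs. The function is chosen so that, in a single channel use, its value has large entropy whenever the two inputs do. If both transmitters repeat their symbols, its value stays constant and costs receiver 1 only once per block. The repetitions waste nothing, because each channel use reveals a fresh small part of a long input symbol. The main work is to verify (4) exactly, for all distributions.

Assume without loss of generality that $0<\eta_1\le\eta_2\le1$. For a large integer $r$, set

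$$q=2^r,\quad K=r^8,\quad\delta=\frac1r,\quad\epsilon=\frac1{r^2},\quad\lambda=\frac1{qK^3},\quad M=\lambda^{-3r},$$

$$\ell=\ln\frac1\lambda=r\ln2+24\ln r,\qquad\gamma=2\ln(6M^2q)=O(r^2).$$

All constants in the $O(\cdot)$ notation are absolute. Both input alphabets are $\mathcal X=\{1,\dots,M\}$. We write $a$ for a value of $X_1$ and $b$ for a value of $X_2$.

Call a pair $(a,z)\in\mathcal X\times\mathbb Z_q$ a *cell* in *row* $a$. Given $h:\mathcal X\times\mathcal X\to\mathbb Z_q$ and a set $\Gamma$ of cells, let

$$d_\Gamma(b)=\big|\{a:(a,h(a,b))\in\Gamma\}\big|,\qquad m_\Gamma=|\Gamma|/q.$$

We say that $b$ is *exceptional* for $\Gamma$ if $(d_\Gamma(b)-m_\Gamma)^2>\gamma\,(d_\Gamma(b)+m_\Gamma)$. As in the existence proof for two-source extractors [15], a random function has the property we need.

***Lemma 2)*** *There is a function $h$ for which every set $\Gamma$ of cells has at most $|\Gamma|$ exceptional symbols.*

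*Proof of Lemma 2)* Draw the values of $h$ independently and uniformly. Then $d_\Gamma(b)$ is a sum of independent Bernoulli variables and has mean $m=m_\Gamma$. For $m>0$, the Chernoff exponent of either tail at a point $x$ is

$$x\ln\frac xm-x+m\ \ge\ \frac{(x-m)^2}{2(x+m)}.$$

Thus each $b$ is exceptional with probability at most $2e^{-\gamma/2}$, independently of the other symbols. The empty set has no exceptional symbol. By a union bound, the probability that some set of $s\ge1$ cells has at least $s$ exceptional symbols is at most

$$\sum_{s\ge1}(Mq)^sM^s(2e^{-\gamma/2})^s=\sum_{s\ge1}3^{-s}<1.\qquad ∎$$

Fix such a function $h$.

For an element $x$ of a finite set, let $\mathrm{List}(x)$ be a random subset that contains $x$ and contains every other element independently with probability $\lambda$. Its law has divergence exactly $\ell$ from that of a subset containing *every* element independently with probability $\lambda$. Hence

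$$I(X;\mathrm{List}(X)|V)\le\ell\tag{10}$$

whenever the randomness of the list is independent of $(X,V)$.

Let $N\in\mathbb Z_q$ be a noise variable which is *off* (equal to zero) with probability $1-\delta$ and *on* (uniform) with probability $\delta$. With independent randomness, form two lists in $\mathcal X$ and two lists of cells:

$$\begin{aligned}F_1&=\mathrm{List}(X_1),&G_1&=\mathrm{List}\big(X_1,\,h(X_1,X_2)+N\big),\\F_2&=\mathrm{List}(X_2),&G_2&=\mathrm{List}\big(X_1,\,h(X_1,X_2)\big).\end{aligned}$$

Put $\theta=\eta_1\eta_2(1-3\delta)$. The channel $\mathbb P_r$ has the outputs

$$Y_1=\begin{cases}(F_1,G_1)&\text{w.p. }\theta,\\F_1&\text{w.p. }1-\theta,\end{cases}\qquad Y_2=\begin{cases}(F_2,G_2)&\text{w.p. }\eta_1(1-\epsilon),\\X_2&\text{w.p. }\eta_1\epsilon,\\\text{erasure}&\text{w.p. }1-\eta_1.\end{cases}\tag{11}$$

The alternatives are selected independently of everything else, and each receiver sees which of its alternatives occurred.

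The next lemma is the key step. It shows that the noisy observations $h(a,X_2)+N$, once averaged over sufficiently many rows $a$, are dominated by observations that do not involve $X_1$.

***Lemma 3)*** *Let $r$ be sufficiently large. Let $p:\mathcal X\to[0,1/K]$ have total mass $w\le1$. Then, for every $P_{WX_2}$,*

$$\sum_ap(a)\,I\big(W;h(a,X_2)+N\big)\le(1+2\delta)\,w\,I(W;F_2)+\epsilon\,I(W;X_2).\tag{12}$$

*Proof of Lemma 3)* Both sides of (12) are affine in $p$. The extreme points of the set of admissible $p$ are $p=\mathbf 1_S/K$ with $|S|\le K$, so we may assume that $p$ has this form.

*Step 1: Reduction to quadratic forms.* We use the second-order description of the less-noisy order [16, 17]. By Jensen's inequality, it suffices to show that

$$(1+2\delta)wH(F_2)+\epsilon H(X_2)-\frac1K\sum_{a\in S}H\big(h(a,X_2)+N\big)$$

is concave in the law $P$ of $X_2$. By continuity, it is enough to check this where $P$ has full support.

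Let $f$ be a function with $\mathbb Ef(X_2)=0$. For the output $O$ of any channel with input $X_2$, the second derivative of $H(O)$ along $P(1+sf)$ at $s=0$ is $-J_O(f)$, where

$$J_O(f)=\mathbb E\big[(\mathbb E[f(X_2)|O])^2\big]=\max_\phi\ \mathbb E\big[2f(X_2)\phi(O)-\phi(O)^2\big].\tag{13}$$

Note that $\sqrt{J_O}$ is a seminorm and that $J_O(f)\le\mathbb Ef^2$. Write $J_a$ for the form associated with $O=h(a,X_2)+N$. We must prove

$$\frac1K\sum_{a\in S}J_a(f)\le(1+2\delta)\,w\,J_{F_2}(f)+\epsilon\,\mathbb Ef^2.\tag{14}$$

Call $b$ *heavy* if $P(b)>1/(qK^2)$, and *light* otherwise. There are $n_0<qK^2$ heavy symbols. Let $P_*$ be the probability of the light symbols and $f_*$ the conditional mean of $f$ on them, with $f_*=0$ if there are none.

Write $f=f_0+f_1$, where $f_0$ equals $f$ on the heavy symbols and $f_*$ on the light ones. Then $f_1$ vanishes on the heavy symbols, $\mathbb Ef_1=0$, and $\mathbb Ef_1^2\le\mathbb Ef^2$.

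*Step 2: The list $F_2$ controls $f_0$.* In (13), use the following test function:

- $\phi(F_2)=f(b)$ if $b$ is the only heavy symbol in $F_2$;
- $\phi(F_2)=f_*$ if $F_2$ contains no heavy symbol;
- $\phi(F_2)=0$ otherwise.

With all sums taken over heavy symbols, this gives

$$J_{F_2}(f)\ge(1-\lambda)^{n_0-1}\Big[\sum_bP(b)f(b)^2+P_*(1-\lambda)f_*^2+P_*\lambda\sum_b\big(2f_*f(b)-f(b)^2\big)\Big].$$

Since $2f_*f(b)-f(b)^2\ge-f_*^2-2f(b)^2$, the bracket is at least

$$\sum_b(P(b)-2\lambda)f(b)^2+P_*\big(1-(n_0+1)\lambda\big)f_*^2.$$

Now $\lambda\le P(b)/K$ for heavy $b$, and $(n_0+1)\lambda\le1/K$. Consequently

$$J_{F_2}(f)\ge(1-3/K)\,\mathbb Ef_0^2.\tag{15}$$

*Step 3: An operator bound on the light symbols.* For a function $\phi$ on $S\times\mathbb Z_q$, define

$$(\mathcal A\phi)(b)=\sum_{a\in S}\Big(\phi(a,h(a,b))-\frac1q\sum_z\phi(a,z)\Big).$$

Let $\|g\|^2=\sum_{b\text{ light}}P(b)g(b)^2$. Give the cell $(a,z)$ the weight

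$$\omega(a,z)=\Pr\{h(a,X_2)=z\}+1/q.$$

Each weight is at least $1/q$, and the total weight of $S\times\mathbb Z_q$ is at most $2K$.

For $\Gamma\subseteq S\times\mathbb Z_q$ we have $\mathcal A\mathbf 1_\Gamma=d_\Gamma-m_\Gamma$, which is at most $K$ in absolute value. Treating the exceptional symbols separately and using Lemma 2, we obtain

$$\|\mathcal A\mathbf 1_\Gamma\|^2\le\gamma\big(\mathbb E\,d_\Gamma(X_2)+m_\Gamma\big)+|\Gamma|\cdot\frac1{qK^2}\cdot K^2\le(\gamma+1)\,\omega(\Gamma).\tag{16}$$

We pass from sets to functions at the cost of a logarithm, as is familiar in discrepancy estimates [18]. Suppose first that $\phi\ge0$, and order the cells so that $\phi_1\ge\phi_2\ge\cdots$. Let $\Gamma_j$ consist of the first $j$ cells, and put $\Omega_j=\omega(\Gamma_j)$ and $\Omega_0=0$. Then $\phi=\sum_j(\phi_j-\phi_{j+1})\mathbf 1_{\Gamma_j}$, where the value after the last cell is zero. By (16), summation by parts and the Cauchy-Schwarz inequality,

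$$\frac{\|\mathcal A\phi\|}{\sqrt{\gamma+1}}\le\sum_j\phi_j\big(\sqrt{\Omega_j}-\sqrt{\Omega_{j-1}}\big)\le\sum_j\frac{\phi_j\omega_j}{\sqrt{\Omega_j}}\le\Big(\sum_j\omega_j\phi_j^2\Big)^{1/2}\Big(\sum_j\frac{\omega_j}{\Omega_j}\Big)^{1/2}.$$

For $j\ge2$ we have $\omega_j/\Omega_j\le\ln(\Omega_j/\Omega_{j-1})$, so the last sum is at most $1+\ln(2Kq)$. Splitting a general $\phi$ into its positive and negative parts yields

$$\|\mathcal A\phi\|^2\le\Lambda\sum_{a,z}\omega(a,z)\phi(a,z)^2,\qquad\Lambda=2(\gamma+1)\big(1+\ln(2Kq)\big)=O(r^3).\tag{17}$$

*Step 4: The contribution of $f_1$ is small.* Put

$$\phi(a,z)=\mathbb E\big[f_1(X_2)\,\big|\,h(a,X_2)+N=z\big],\qquad\sigma=\sum_{a\in S}J_a(f_1).$$

Since $\delta\le1/2$, we have $\Pr\{h(a,X_2)+N=z\}\ge\delta\,\omega(a,z)$. Hence $\sum\omega\phi^2\le\sigma/\delta$. Because $f_1$ has zero mean and is supported on the light symbols,

$$\begin{aligned}\sigma&=\sum_{a\in S}\mathbb E\big[f_1(X_2)\,\phi(a,h(a,X_2)+N)\big]\\&=(1-\delta)\,\mathbb E\big[f_1(X_2)\,(\mathcal A\phi)(X_2)\big]\le\sqrt{\mathbb Ef^2}\,\sqrt{\Lambda\sigma/\delta},\end{aligned}$$

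where the last step uses (17). Thus $\sigma\le(\Lambda/\delta)\,\mathbb Ef^2$.

Finally, $J_a(f)\le(1+\delta)\mathbb Ef_0^2+(1+1/\delta)J_a(f_1)$. Summing over $S$ and using (15), we get

$$\frac1K\sum_{a\in S}J_a(f)\le\frac{1+\delta}{1-3/K}\,w\,J_{F_2}(f)+\frac{(1+1/\delta)\Lambda}{\delta K}\,\mathbb Ef^2.$$

For large $r$, the first fraction is at most $1+2\delta$. The second is $O(r^{-3})$ and hence at most $\epsilon$. This proves (14). ∎

***Lemma 4)*** *For all sufficiently large $r$, the channel $\mathbb P_r$ belongs to $\mathcal V(\eta_1,\eta_2)$.*

*Proof of Lemma 4)* Fix $P_{W_1X_1}P_{W_2X_2}$. Given $X_2=b$, the set $\{a:(a,h(a,b))\in G_2\}$ is distributed as $\mathrm{List}(X_1)$, and the rest of $G_2$ is independent noise. Therefore

$$I(W_1;G_2|X_2)=I(W_1;F_1).\tag{18}$$

The first condition of (4) follows:

$$I(W_1;Y_2|X_2)=\eta_1(1-\epsilon)I(W_1;F_1)\le\eta_1I(W_1;Y_1).$$

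For the second condition, let $p=P_{X_1}$ and $i_a=I(W_2;h(a,X_2)+N)$. By data processing,

$$I(W_2;Y_1|X_1)\le\theta\sum_ap(a)\,i_a.\tag{19}$$

Call row $a$ *frequent* if $p(a)>1/K$, and let $w$ be the total probability of the other rows. The frequent rows contain $n_*<qK$ cells. Define a label from $G_2$:

- the label is $*$ if the frequent rows contain no cell of $G_2$;
- the label is $a$ if they contain exactly one cell of $G_2$, say $(a,z)$;
- the label is an erasure otherwise.

Given $X_2=b$, the labels $*$ and $a$ have the respective probabilities

$$w(1-\lambda)^{n_*}\qquad\text{and}\qquad\big(p(a)+wq\lambda\big)(1-\lambda)^{n_*-1}.$$

These do not depend on $b$, so the label is independent of $(W_2,X_2,F_2)$. They are at least $(1-K^{-2})w$ and $(1-K^{-2})p(a)$, respectively.

Given the label $a$, the value $z$ is uniform with probability $wq\lambda/(p(a)+wq\lambda)\le K^{-2}\le\delta$, and equals $h(a,X_2)$ otherwise. So $h(a,X_2)+N$ is a degraded version of $z$. Keep $z$ when the label is a row, and keep $F_2$ when the label is $*$. Data processing then gives

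$$I(W_2;F_2,G_2)\ge(1-K^{-2})\Big(\sum_{a\text{ frequent}}p(a)\,i_a+w\,I(W_2;F_2)\Big).$$

Since $(1-\epsilon)(1-K^{-2})\ge1-\delta$, we conclude that

$$\begin{aligned}I(W_2;Y_2)&\ge\eta_1(1-\delta)\Big(\sum_{a\text{ frequent}}p(a)\,i_a+w\,I(W_2;F_2)+\epsilon\,I(W_2;X_2)\Big)\\&\overset{(a)}{\ge}\eta_1\frac{1-\delta}{1+2\delta}\sum_ap(a)\,i_a\ \ge\ \eta_1(1-3\delta)\sum_ap(a)\,i_a,\end{aligned}$$

where (a) is Lemma 3 applied to the rows that are not frequent. Together with (19) and the definition of $\theta$, this is the second condition of (4). ∎

### III.C) The Exact Worst-Case Loss

We now bound the TIN sum-rate of $\mathbb P_r$ from above and its sum-rate capacity from below.

***Lemma 5)*** *For the channel $\mathbb P_r$, we have $R_{\rm TIN}\le(1+\eta_1)\ell+O(\ln r)$.*

*Proof of Lemma 5)* Let $\Pi_i=\lfloor-\log_2P_{X_i}(X_i)\rfloor$. This is a nonnegative integer with mean at most $\log_2M$, so $H(\Pi_i)\le1+\ln(1+\log_2M)=O(\ln r)$. By the independence of the inputs,

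$$I(X_i;Y_i)\le H(\Pi_i)+I(X_i;Y_i|\Pi_1,\Pi_2).$$

Given $(\Pi_1,\Pi_2)$, the inputs remain independent, and the nonzero probabilities of each input are within a factor of two of one another. We may therefore assume that $P_{X_i}\le2/n_i$, where $n_i$ is the size of the support of $X_i$.

Put $x=I(X_1;F_1)$, $y=I(X_2;F_2)$ and $g=I(X_2;G_1|X_1)$. All three lie in $[0,\ell]$. By (10) and (18),

$$\begin{aligned}I(X_1;G_1|F_1)&=I(X_1,X_2;G_1|F_1)-g\le\ell-g,\\I(X_2;G_2|F_2)&=I(X_1,X_2;G_2|F_2)-x\le\ell-x.\end{aligned}$$

Since $\theta\le\eta_1$ and $\epsilon\ln M=O(1)$, we obtain

$$I(X_1;Y_1)\le x+\eta_1(\ell-g),\qquad I(X_2;Y_2)\le\eta_1(y+\ell-x)+O(1).\tag{20}$$

*Case 1) $n_1<2K$.* Then $I(X_1;Y_1)\le\ln(2K)$ and $I(X_2;Y_2)\le2\eta_1\ell+O(1)$. The claim follows because $\eta_1\le1$.

*Case 2) $n_1\ge2K$.* By (20), the sum-rate is at most $(1+\eta_1)\ell+\eta_1(y-g)+O(1)$. It remains to show that $y-g\le O(\ln r)$. Let $s=\min\{n_2,q\}/K^2$. Then

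$$y\le\min\{\ln n_2,\ell\}\le\ln s+5\ln K,\tag{21}$$

so we may assume that $s>1$.

As $P_{X_1}\le1/K$, the law of $X_1$ is a mixture of uniform laws on sets of size $K$. For such a set $S$, let

$$\Gamma=\big\{(a,z):a\in S,\ \Pr\{h(a,X_2)=z\}\ge1/s\big\}.$$

Then $|\Gamma|\le Ks$ and $m_\Gamma\le1$. By Lemma 2, $X_2$ is exceptional with probability at most $2Ks/n_2\le2/K$. A symbol that is not exceptional has $d_\Gamma(b)\le\gamma+3$, because $d>\gamma+3$ implies

$$(d-m_\Gamma)^2\ge(d-1)^2>(d-3)(d+1)>\gamma(d+m_\Gamma).$$

Since $d_\Gamma\le K$ always, we have $\mathbb E\,d_\Gamma(X_2)\le\gamma+5$. Every cell of $S\times\mathbb Z_q$ outside $\Gamma$ has probability less than $1/s$ within its row. Therefore

$$\frac1K\sum_{a\in S}H\big(h(a,X_2)\big)\ge\Big(1-\frac{\gamma+5}K\Big)\ln s\ge\ln s-O(1).$$

Averaging over $S$ gives $H(h(X_1,X_2)|X_1)\ge\ln s-O(1)$.

Consider the event that $N$ is off and row $X_1$ of $G_1$ contains only one cell. This event is independent of the inputs and has probability $(1-\delta)(1-\lambda)^{q-1}\ge1-2\delta$. When it occurs, $(X_1,G_1)$ determines $h(X_1,X_2)$. Revealing its indicator adds at most $\ln2$ of information, so

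$$g\ge(1-2\delta)H\big(h(X_1,X_2)\big|X_1\big)-\ln2\ge\ln s-O(1).$$

With (21), this completes the proof. ∎

For an integer $\nu\ge1$, let $\mathbb P_{r,\nu}$ be the channel that acts as $\mathbb P_r$ with probability $1/\nu$ and otherwise gives a new erasure symbol to both receivers. Both sides of each inequality in (4) are divided by $\nu$, so this channel also belongs to $\mathcal V(\eta_1,\eta_2)$ for large $r$.

***Lemma 6)*** *For every $\nu\ge1$, the channel $\mathbb P_{r,\nu}$ satisfies*

$$\nu\,C_{\rm sum}\ge(1+\eta_1+\eta_1\eta_2)\,\ell-O(1).$$

*Proof of Lemma 6)* Let $X_1,X_2$ be independent and uniform on $\mathcal X$. Each transmitter repeats its symbol $n=\nu r$ times.

*Receiver 1.* Let $V$ consist of the single value $h(X_1,X_2)$ and the on/off states of $N$ at the times when $G_1$ is received. The expected number of such times is at most $r$. Hence

$$H(V|Y_1^n)\le\ln q+r\ln2=O(r).$$

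Given $(Y_1^n,V)$, call $a$ a *candidate* if it belongs to every received list $F_1$ and if $(a,h(X_1,X_2))$ belongs to every received list $G_1$ whose noise is off. Let $\kappa$ be the number of lists used in this test. It is a sum of $n$ independent variables with values in $\{0,1,2\}$, each nonzero with probability $1/\nu$. Thus

$$\mathbb E\kappa=r\big(1+\theta(1-\delta)\big)\le2r,\qquad\operatorname{Var}\kappa\le4r.$$

The inequality $(u-r)_+\le u^2/(4r)$, applied to $u=\kappa-\mathbb E\kappa$, shows that $\mathbb E(\kappa-3r)_+\le1$.

The true symbol is always a candidate. Given $\kappa$, each other symbol is a candidate with probability $\lambda^\kappa$. By Jensen's inequality and $M=\lambda^{-3r}$,

$$H(X_1|Y_1^n,V)\le\mathbb E\ln(1+M\lambda^\kappa)\le\ln2+\ell\,\mathbb E(3r-\kappa)_+\le\ln2+\ell\,(3r-\mathbb E\kappa+1).$$

Since $H(X_1)=3r\ell$ and $\delta\ell=O(1)$, it follows that

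$$I(X_1;Y_1^n)\ge\ell(\mathbb E\kappa-1)-\ln2-H(V|Y_1^n)\ge r\big((1+\eta_1\eta_2)\ell-O(1)\big).$$

*Receiver 2.* Use the same argument with the lists $F_2$ alone and no side information. Now $\mathbb E\kappa=r\eta_1(1-\epsilon)$, so $I(X_2;Y_2^n)\ge r(\eta_1\ell-O(1))$.

Substituting the two bounds in (2) proves the lemma. ∎

We can now state the main result.

**Theorem 2)** *Let $\eta_1,\eta_2\in[0,1]$ and let $k\ge1$ be an integer. Over all finite-alphabet ICs in $\mathcal V(\eta_1,\eta_2)$ with $R_{\rm TIN}>0$,*

$$\sup\frac{C_{\rm sum}}{R_{\rm TIN}}=\sup\frac{C_{\rm sum}}{R_{\rm HK}^{(k)}}=1+\frac{\eta_1\eta_2}{1+\min\{\eta_1,\eta_2\}}.\tag{22}$$

*If $\eta_1\eta_2>0$, the difference $C_{\rm sum}-R_{\rm TIN}=C_{\rm sum}-R_{\rm HK}^{(1)}$ is unbounded over this class.*

*Proof of Theorem 2)* By Theorem 1 and (3),

$$1\le C_{\rm sum}/R_{\rm HK}^{(k)}\le C_{\rm sum}/R_{\rm TIN}\le\rho(\eta_1,\eta_2).$$

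This settles the case $\eta_1\eta_2=0$. Otherwise, assume by symmetry that $0<\eta_1\le\eta_2$. Lemmas 4, 5 and 6, with $\nu=1$, show that $\mathbb P_r$ is in the class and satisfies

$$C_{\rm sum}-R_{\rm TIN}\ge\eta_1\eta_2\,\ell-O(\ln r).$$

The right side tends to infinity with $r$, which proves the last assertion.

To prove (22), choose $\nu\ge k^2\ln M$. Apply (5) to the $k$-fold product of $\mathbb P_{r,\nu}$, and condition on the set of times at which the channel acts as $\mathbb P_r$. This set is known to both receivers and is independent of the inputs and auxiliary variables. There are three possibilities.

1. *The set is empty.* The contribution to (5) is zero.
2. *The set is $\{t\}$.* This has probability at most $1/\nu$ for each $t$. Given $(X_{i,t},W_1,W_2,Q)$, the output $Y_{i,t}$ is independent of the other coordinates of $X_i^k$. The expression in (5) thus becomes the single-letter expression for $\mathbb P_r$. By (6) and Lemma 4, it is at most $R_{\rm TIN}(\mathbb P_r)$.
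3. *The set has at least two elements.* This has probability at most $k^2/(2\nu^2)$. Each of the two terms in (5) is at most $2k\ln M$.

Consequently,

$$R_{\rm HK}^{(k)}(\mathbb P_{r,\nu})\le\frac{R_{\rm TIN}(\mathbb P_r)}\nu+\frac{2k^2\ln M}{\nu^2}\le\frac{R_{\rm TIN}(\mathbb P_r)+2}\nu.$$

By Lemmas 5 and 6, the channel $\mathbb P_{r,\nu}$ therefore satisfies

$$\frac{C_{\rm sum}}{R_{\rm HK}^{(k)}}\ge\frac{(1+\eta_1+\eta_1\eta_2)\ell-O(1)}{(1+\eta_1)\ell+O(\ln r)}.$$

As $r\to\infty$, the right side tends to $\rho(\eta_1,\eta_2)$. ∎

***Corollary 1)*** *Every finite-alphabet IC with very weak interference satisfies $R_{\rm HK}^{(1)}=R_{\rm TIN}\ge\frac23C_{\rm sum}$, and the constant $\frac23$ is the best possible. Moreover, TIN achieves the sum-rate capacity of every finite-alphabet IC in $\mathcal V(\eta_1,\eta_2)$ if and only if $\eta_1\eta_2=0$.*

***Remarks 1:***

1. If $\eta_1\eta_2=0$, one receiver is unaffected by the other transmitter. Thus, among the conditions (4), only those that make the channel one-sided, as in [10], guarantee the optimality of TIN for all alphabets.
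2. No valid outer bound, genie-aided or otherwise, can reduce to the TIN sum-rate throughout $\mathcal V(\eta_1,\eta_2)$ when $\eta_1\eta_2>0$. In particular, very weak interference does not imply the noisy interference conditions of [1, Theorem 1].
3. The alphabets in the construction grow with $r$, so there is no conflict with the local result of [11]. Theorem 2 does not determine the worst case for alphabets of a prescribed size, and it makes no assertion about the Gaussian channel.

### III.D) A Binary Example

Large alphabets are not needed merely to separate the HK sum-rate from the capacity. The example below uses frequency division over two channel uses. It is modeled on the known advantage of orthogonal signaling over TIN for some weak Gaussian channels [19]. Repetition at one transmitter also appears in the two-letter example of [9].

**Proposition 1)** *Let all inputs and outputs take values in $\{-1,+1\}$, with*

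$$\mathbb P(y_1|x_1,x_2)=\frac12\Big(1+y_1\Big(\frac{x_1}4+\frac{x_2}5\Big)\Big),\qquad\mathbb P(y_2|x_1,x_2)=\frac12\Big(1+y_2\Big(\frac{x_2}4+\frac{x_1}5\Big)\Big).$$

*This IC has very weak interference. Its HK sum-rate equals $R_{\rm TIN}\approx0.0632$, while $C_{\rm sum}\ge R_{\rm TIN}+5\times10^{-4}$.*

*Proof of Proposition 1)* Let $\ln2-\psi(m)$ be the entropy of a $\pm1$ variable with mean $m$, so that $\psi''(m)=1/(1-m^2)$. Let $u=\mathbb EX_1$ and $v=\mathbb EX_2$. All conditional output means lie in $[-9/20,9/20]$.

*Very weak interference.* We have

$$-\frac{\partial^2}{\partial u^2}H(Y_1)\ge\frac1{16}>\frac{1/25}{1-(9/20)^2}\ge-\frac{\partial^2}{\partial u^2}H(Y_2|X_2).$$

Hence $H(Y_1)-H(Y_2|X_2)$ is concave in $u$, which gives the first condition of (4) with $\eta_1=1$. The second condition follows by symmetry.

*The TIN sum-rate.* Let $(\alpha_-,\alpha_0,\alpha_+)$ be uniform on the probability simplex. Put $\xi=(\alpha_+-\alpha_-)/4$ and $\zeta=\alpha_0u/4+v/5$. The Hermite-Genocchi formula for the error of linear interpolation gives

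$$I(X_1;Y_1)=\mathbb E\,\psi\Big(\frac{X_1}4+\frac v5\Big)-\psi\Big(\frac u4+\frac v5\Big)=\frac{1-u^2}{32}\,\mathbb E\,\psi''(\xi+\zeta).$$

Let $c=\mathbb E\psi''(\xi)$, and note that $c\ge1$. Given $\alpha_0$, the variable $\xi$ is symmetric, so $\mathbb E[\zeta\psi'''(\xi)]=0$. Also, $\psi^{(4)}(m)=(2+6m^2)/(1-m^2)^3\le8$ for $|m|\le9/20$. Taylor's theorem now yields

$$\mathbb E\psi''(\xi+\zeta)\le c+4\,\mathbb E\zeta^2\le c+\tfrac12(u^2+v^2).$$

Adding the corresponding bound for the second user, we find

$$I(X_1;Y_1)+I(X_2;Y_2)\le\frac{2c-(c-1)(u^2+v^2)}{32}\le\frac c{16},$$

with equality at $u=v=0$. Thus uniform inputs are optimal and $R_{\rm TIN}=2\psi(1/4)$.

*Two channel uses.* Let $U,V$ be independent uniform signs. Send $(U,U)$ from transmitter 1 and $(V,-V)$ from transmitter 2, and evaluate (8).

The two outputs at each receiver are uniform and have correlation $\pm(\frac1{16}-\frac1{25})=\pm\frac9{400}$. Therefore $D_i=\psi(9/400)<2.6\times10^{-4}$.

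Given the intended input, these two outputs have covariance of magnitude $1/25$. Their joint law is then at $\ell_1$-distance $1/25$ from the product of its marginals. Pinsker's inequality gives $L_i\ge\frac12(1/25)^2=8\times10^{-4}$. By (2) and (8),

$$C_{\rm sum}\ge R_{\rm TIN}+\tfrac12(L_1+L_2-D_1-D_2)\ge R_{\rm TIN}+5\times10^{-4}.\qquad ∎$$
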